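\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\err}{err}

\title{The Limit of Safe Screening for Non-Convex Sparse Logistic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Safe screening rules remove features from a sparse logistic regression problem before a solver is called. They are very effective for the $\ell_1$ penalty, and their extension to non-convex penalties such as $\ell_q$, $0<q<1$, has long been a goal. In this paper, we determine what polynomial-time screening can guarantee for concave penalties. We allow a rule to be only approximately safe, and measure the factor by which it may increase the optimal value. For $m$ samples, $p$ features and a penalty $\rho$, the answer is $G_\rho(m)=\sup_{t>0}m\rho(t/m)/\rho(t)$. This is $m^{1-q}$ for $\ell_q$, and $m$ for SCAD, MCP and the logarithmic penalty. The $\ell_1$ relaxation discards all but $m$ features and loses a factor $O(G_\rho(m))$. We prove that, unless $\mathrm{P}=\mathrm{NP}$, a rule that loses at most $G_\rho(m)/m^{\epsilon}$ cannot guarantee to discard even $p^{\epsilon}$ features, even if $p$ is an arbitrarily large power of $m$. In particular, an exactly safe rule for these penalties cannot guarantee to discard one feature. The same threshold governs the approximation of the optimal value. The results hold for the logistic, the least squares and the hinge loss.
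\end{abstract}

\section{Introduction}

Sparse logistic regression (LR) is a standard tool for classification when the number of features $p$ is much larger than the number of samples $m$. Sparsity is usually induced by the $\ell_1$ penalty, which keeps the problem convex but biases the large coefficients. Non-convex penalties reduce this bias. Common choices are $\ell_q$ with $0<q<1$ \cite{Frank1993}, SCAD \cite{Fan2001} and MCP \cite{Zhang2010}. For all of them, as for $\ell_1$, no more than $m$ features are needed in the model. Almost all of the data matrix is therefore irrelevant, and one would like to remove it before starting an expensive global search.

For the $\ell_1$ penalty this is the task of ``safe screening'', introduced by El Ghaoui {\it et al.} \cite{ElGhaoui2012}. Wang {\it et al.} \cite{Wang2014} developed the Slores rule for sparse LR, and proposed to extend it to $\ell_q$ penalties with $0<q<1$. The convex theory has since matured \cite{Ndiaye2017,Ndiaye2020}. For non-convex penalties, Rakotomamonjy {\it et al.} \cite{Rakotomamonjy2019} screen the convex subproblems of a local method, and Atamt\"urk and G\'omez \cite{Atamturk2020} derive safe rules for $\ell_0$ regression from convex relaxations. These rules come with no worst-case bound on the number of features they discard. On the negative side, $\ell_q$ minimization is strongly NP-hard \cite{Ge2011,Chen2014}, and Chen {\it et al.} \cite{Chen2017} proved hardness with an additive error for general losses and concave penalties. For $\ell_0$, the classical multiplicative bound is $2^{\log^{1-\epsilon}p}$, assuming that NP has no quasi-polynomial algorithms \cite{Arora1997,Amaldi1998,Foster2015}. Foster {\it et al.} \cite{Foster2015} obtain a polynomial factor from a form of the projection games conjecture. Such results do not settle the screening question. A screening rule need not solve anything: it may keep $m^{100}$ features, or most of them, and leave the rest to exhaustive search. Moreover, a lower bound on the number of non-zero coefficients says little about a continuous penalty, which charges almost nothing for very small ones.

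In this paper, we find the best guarantee that an efficient screening rule can give, up to a factor $m^\epsilon$, for every concave penalty that satisfies a mild computability condition. The {\it ratio} of a rule is the factor by which the optimal value may increase when the discarded features are removed. Keeping the support of a suitable $\ell_1$ solution achieves the ratio in Table \ref{table:intro}, up to a constant. We prove that no polynomial-time rule can improve this ratio by $m^\epsilon$ unless $\mathrm P=\mathrm{NP}$, even if it has to discard only $p^\epsilon$ features. Thus the worst-case power of screening changes abruptly at this ratio: just above it almost every feature can be removed, and just below it almost none. The main technical step is a system of real linear equations that encodes the satisfying assignments of a formula as very sparse vectors. Any approximate solution, even one with polynomially more non-zero entries of arbitrary sign and size, can be decoded to a sparse signed combination of assignments. The decoding error does not depend on the size of the coefficients, which is what lets one construction handle all penalties. The proof uses the expanders of Guruswami, Umans and Vadhan \cite{GUV2009} and does not use the PCP theorem.

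\begin{table}[h]
\centering
\caption{The best ratio of a polynomial-time screening rule, up to a factor $m^\epsilon$, if $\mathrm P\neq\mathrm{NP}$.}\label{table:intro}
\vspace{2mm}
\begin{tabular}{|c||c|c|c|c|}
\hline
Penalty & $\ell_1$ & $\ell_q$, $0<q<1$ & $\log(1+t)$ & SCAD, MCP, capped $\ell_1$, $\ell_0$\\
\hline\hline
Ratio & $1$ & $m^{1-q}$ & $m$ & $m$\\
\hline
\end{tabular}
\end{table}

\section{Basics and Motivations}\label{sec:basics}

In this section, we define approximate screening, describe the rule given by the $\ell_1$ relaxation, and explain what a matching lower bound requires. Let ${\bf x}_1,\ldots,{\bf x}_m\in\mathbb Q^p$ be the samples and $b_1,\dots,b_m\in\{1,-1\}$ their labels, where both labels occur. For a rational $\lambda>0$, consider
\begin{equation}\tag{P$_\lambda$}\label{prob:main}
\inf_{\beta,c}\ F(\beta,c)=\frac1m\sum_{i=1}^m\phi\big(b_i(\langle\beta,{\bf x}_i\rangle+c)\big)+\lambda\sum_{j=1}^p\rho(|\beta_j|).
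\end{equation}
The argument of $\phi$ is the {\it margin} of the $i^{th}$ sample. Throughout, $\phi(z)$ is the logistic loss $\ln(1+e^{-z})$, the least squares loss $(1-z)^2$, or the hinge loss $\max\{0,1-z\}$. The lower bound uses only that $\phi\geq0$ and
\begin{equation}\label{eqn:loss}
\phi(z)\geq\tfrac14\ \text{ for all } z\leq\tfrac12,\qquad \phi(z_m)\leq m^{-2}\ \text{ for some } z_m\in[1,2\ln m].
\end{equation}
The penalty $\rho:[0,\infty)\to[0,\infty)$ is concave and non-decreasing, with $\rho(0)=0<\rho(1)$. Hence $\rho$ is subadditive and $\rho(t)/t$ is non-increasing. We define
\begin{equation}\label{eqn:G}
G_\rho(m)=\sup_{t>0}\frac{m\,\rho(t/m)}{\rho(t)}\in[1,m].
\end{equation}
This is the largest factor by which the penalty can grow when one coefficient is split into $m$ equal parts. We assume that a rational $\hat\rho(t)\in[\rho(t),2\rho(t)]$ can be computed in polynomial time from a rational $t$. We also assume that a rational $t_m>0$ with
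\begin{equation}\label{eqn:tm}
m\,\rho(t_m/m)\geq\tfrac12G_\rho(m)\,\rho(t_m)
\end{equation}
can be computed in time polynomial in $m$. Section \ref{sec:examples} checks this for the usual penalties.

For $\mathcal R\subseteq\{1,\ldots,p\}$, let $\OPT(\mathcal R)$ be the value of (\ref{prob:main}) when $\beta$ is supported in $\mathcal R$, and let $\OPT$ be the unrestricted value. A {\it screening rule with ratio $\alpha(m)$} is a deterministic polynomial-time algorithm that reads the data and $\lambda$, and returns a set $\mathcal R$ of retained features with
\[
\OPT(\mathcal R)\leq\alpha(m)\,\OPT .
\]
A safe rule in the usual sense has ratio $1$. We do not restrict the number of scans or the kind of test that the rule uses.

We call a vector {\it $K$-sparse} if it has at most $K$ non-zero entries. By subadditivity and Jensen's inequality,
\begin{equation}\tag{R1}\label{rule:upper}
\rho(\|\beta\|_1)\leq\sum_j\rho(|\beta_j|)\ \text{ for all }\beta,\qquad
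\sum_j\rho(|\beta_j|)\leq G_\rho(m)\,\rho(\|\beta\|_1)\ \text{ for $m$-sparse }\beta .
\end{equation}
Since $\ell_1$ problems have $m$-sparse solutions, (\ref{rule:upper}) gives the following folklore bound. Proofs that are not in the main text are in the appendix.

\begin{theorem}\label{thm:upper}
In polynomial time one can find $(\beta,c)$ such that $\beta$ is $m$-sparse and $F(\beta,c)\leq73\,G_\rho(m)\,\OPT$. In particular, there is a screening rule with ratio $73\,G_\rho(m)$ that retains at most $m$ features.
\end{theorem}

To match this bound, we must force the coefficients to spread over nearly $m$ features. Let $\tail_K(\beta)$ be the $\ell_1$ distance from $\beta$ to the $K$-sparse vectors. For $K\leq m$, $t>0$ and $0<\eta\leq1$, we have
\begin{equation}\tag{R2}\label{rule:lower}
\tail_K(\beta)\geq\eta t\ \Rightarrow\ \sum_j\rho(|\beta_j|)\geq\eta K\rho(t/K)\geq\eta K\rho(t/m).
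\end{equation}
This is clear if $K$ entries have magnitude at least $t/K$. Otherwise, each entry outside the largest $K$ has a magnitude $v\leq t/K$, and $\rho(v)\geq (vK/t)\rho(t/K)$.

We therefore need data sets with two properties, for some $K$ close to $m$. If a certain feature is available, a very sparse model fits the data. Without that feature, every model that fits the data is far from all $K$-sparse vectors. In addition, the feature must be hard to recognize. Section \ref{sec:encoding} develops the encoding behind such data sets, Section \ref{sec:instance} constructs them, and Section \ref{sec:main} derives the main theorem.

\section{Encoding a Long Vector via Short Linear Views}\label{sec:encoding}

In this section, we represent a vector $a\in\F_2^n$ by the values of polynomially many linear maps with $O(\log n)$ output bits. Each possible value of each map will become a feature, and the samples will test that the values are consistent. The difficulty is that real coefficients can cancel, so consistent features need not come from any vector $a$. We control the cancellations by hashing.

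The recursion below follows the pattern of proof composition and row--column tests \cite{AroraSafra1998}. Signed combinations of local assignments were composed recursively by Dinur {\it et al.} \cite{DKRS2003} for lattice problems. Dispersers were used to obtain polynomial gaps by Umans \cite{Umans1999}. Indicator tables of linear hash values also appear in the recent polynomial-factor hardness of the closest vector problem \cite{OpenAI2026}, where they are tested by moment identities in characteristic two.

A {\it measure} on a finite set $\Omega$ is a function $\mu:\Omega\to\mathbb R$, which may take negative values. We write $\|\mu\|$ for its $\ell_1$ norm and $\mu|_B$ for its restriction to $B\subseteq\Omega$. Its image under a map $f$ is $f_*\mu(z)=\sum_{f(\omega)=z}\mu(\omega)$. Taking images is linear, and it increases neither the norm nor the size of the support. Also,
\begin{equation}\label{eqn:agree}
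f=f'\text{ outside }B\ \Rightarrow\ \|f_*\mu-f'_*\mu\|\leq2\|\mu|_B\| .
\end{equation}
The symbol $\E$ denotes a uniform average. A family of maps $\{h_\sigma\}$ on $\Omega$ is {\it $(\eta,\kappa)$-decodable} if, for every non-negative $2^\kappa$-sparse measure $\nu$, there are maps $g_\sigma$ into $\Omega$ with
\[
\E_\sigma\,\nu\{\omega: g_\sigma(h_\sigma(\omega))\neq\omega\}\leq\eta\|\nu\| .
\]
The following lemma is a weighted form of the main result of \cite{GUV2009}.

\begin{lemma}\label{lemma:hash}
Let $w,\kappa,r\geq1$ be integers and $\eta\in(0,1)$. There is an $(\eta,\kappa)$-decodable family of $D\leq(2w\kappa/\eta)^{r+1}$ linear maps $\F_2^w\to\F_2^{s'}$, where $2^\kappa\leq2^{s'}\leq D\,2^{\kappa(1+1/r)}$. It can be constructed in time polynomial in $D$.
\end{lemma}

We need three properties of such families. Part b) is the $\ell_1$ isometry property of expanders \cite{Berinde2008}.

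\begin{lemma}\label{lemma:rip}
Let $\{h_\sigma\}$ be $(\eta,\kappa)$-decodable.
\begin{enumerate}
\item[a).] Applying $h_\sigma$ to $j$ components of a tuple, and keeping the other components, gives a $(j\eta,\kappa)$-decodable family. Restricting the domain or appending further outputs preserves decodability.
\item[b).] If $\eta\leq\frac14$ and $\mu$ is $2^\kappa$-sparse, then $\|\mu\|\leq2\,\E_\sigma\|h_{\sigma*}\mu\|$.
\item[c).] Under the assumptions of part b), $\tail_{4K}(\mu)\leq4\,\E_\sigma\tail_K(h_{\sigma*}\mu)$ for every integer $K\geq1$.
\end{enumerate}
\end{lemma}

We now fix an integer $d\geq1$, let $n$ be large in terms of $d$, and set
\[
\kappa=\lceil(d+9)\log_2n\rceil,\qquad s=3\kappa+3 .
\]
In the rest of this section, ``$\eta$-decodable'' means $(\eta,\kappa)$-decodable. Exponents written $O(1)$ are absolute constants; it is essential that they do not depend on $d$. For $10s\leq w\leq n$, let $\mathcal H_w$ be the family of Lemma \ref{lemma:hash} with $r=1$ and $\eta=1/(80w)$. Since $\kappa\leq w/30$, it has at most $(160w^2\kappa)^2\leq w^7$ members. Each has at most $3\kappa$ output bits. We apply these maps to shorter vectors by padding with zeros.

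A {\it view} of an $\F_2$-vector space $V$ is a linear map $E$ on $V$. Its {\it length} is $\dim E(V)$. A view $H$ {\it factors through} $E$ if $H=AE$ for a linear map $A$. In this case a measure $\xi$ on $E(V)$ {\it induces} the measure $A_*\xi$ on $H(V)$. A {\it system} on $V$ is a graph without isolated vertices, with a view $E_v$ at each vertex $v$. Its {\it width} is the largest length of a view, and its {\it size} is the number of vertices and edges. A {\it $(K,\delta)$-solution} assigns to each vertex a $K$-sparse measure $\xi_v$ on $E_v(V)$, subject to
\begin{equation}\tag{C}\label{eqn:consistent}
\begin{array}{l}
\text{for every edge $uv$ and every view $H$ that factors through both $E_u$ and $E_v$,}\\
\text{the measures induced on $H(V)$ by $\xi_u$ and $\xi_v$ differ by at most $\delta$ in norm.}
\end{array}
\end{equation}
It suffices to check (\ref{eqn:consistent}) for the quotient map onto $V_{uv}=V/(\ker E_u+\ker E_v)$, because every such $H$ factors through it. When the vertex is clear, we write $\xi(E_v)$ for $\xi_v$.

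The next lemma replaces one long view by many shorter ones, while keeping access to a prescribed short view $\Lambda$.

\begin{lemma}\label{lemma:cluster}
Let $10s\leq w\leq n$. Put $w'=\lfloor w^{3/4}\rfloor$ if $w\geq(8s)^4$, and $w'=\lfloor3w/4\rfloor$ otherwise. Let $\dim V\leq w$ and let $\Lambda:V\to\F_2^s$ be linear. In time $w^{O(1)}$ one can construct a system on $V$ of width at most $w'$ whose graph is complete. One vertex carries $\Lambda$, and some others carry ``principal'' views $R_\alpha$, with the following properties.
\begin{enumerate}
\item[a).] There is a $\frac14$-decodable family of views $\{S_\alpha\}$ of $V$, which does not depend on $\Lambda$, such that $S_\alpha$ and $\Lambda$ factor through $R_\alpha$ for each $\alpha$.
\item[b).] Let $\xi$ be a $(K,\delta)$-solution with $K\leq n^{d+2}$. For a measure $\mu$ on $V$, put $\err(\mu)=\E_\alpha\|\xi(R_\alpha)-R_{\alpha*}\mu\|$. Then some $K$-sparse $\mu$ satisfies $\err(\mu)\leq\frac1{10}\err(0)+18w\delta$.
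\end{enumerate}
\end{lemma}

We call this system the {\it cluster} of $(V,\Lambda)$. The term $\frac1{10}\err(0)$ is too large for our purpose, since the coefficients in (\ref{prob:main}) are unbounded. We remove it by an argument that improves an estimate and then truncates it, as in greedy sparse recovery \cite{Needell2009}.

\begin{lemma}\label{lemma:decode}
Let $\xi$ be a $(K,\delta)$-solution of a cluster, with $K\leq n^{d+1}$. Then some $4K$-sparse measure $\mu_0$ on $V$ satisfies $\err(\mu_0)\leq180w\delta$.
\end{lemma}
\begin{proof}
Let $\mu_0$ minimize $\err$ among the $4K$-sparse measures. The minimum is attained, since for each support the problem is a linear program that is bounded below. The measures $\xi_v-E_{v*}\mu_0$ form a $(5K,\delta)$-solution. Applying part b) of Lemma \ref{lemma:cluster} to it gives a $5K$-sparse $\mu_1$ such that $\mu=\mu_0+\mu_1$ satisfies
\[
\err(\mu)\leq\tfrac1{10}\err(\mu_0)+18w\delta .
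\]
The measure $\mu$ is $9K$-sparse, and $\{R_\alpha\}$ is $\frac14$-decodable because $\{S_\alpha\}$ is. Each $\xi(R_\alpha)$ is $K$-sparse, so part c) of Lemma \ref{lemma:rip} gives $\tail_{4K}(\mu)\leq4\err(\mu)$. Truncating $\mu$ to its $4K$ largest entries increases $\err$ by at most this amount. By the minimality of $\mu_0$,
\[
\err(\mu_0)\leq5\err(\mu)\leq\tfrac12\err(\mu_0)+90w\delta .\qedhere
\]
\end{proof}

We next apply clusters at all vertices of a system. Some vertices, whose views have at most $s$ output bits, are marked as {\it terminals}. Their views are preserved.

\begin{lemma}\label{lemma:compose}
Let $\mathcal S$ be a system on $\F_2^n$ of width at most $w$, where $10s\leq w\leq n$. In polynomial time one can construct a system $\mathcal S'$ of width at most $w'$, with the same terminal views, whose size is larger by a factor of at most $w^{O(1)}$. For every $(K,\delta)$-solution $\xi'$ of $\mathcal S'$ with $K\leq n^{d+1}$, there is a $(4K,5000w\delta)$-solution $\xi$ of $\mathcal S$ such that $\|\xi(T)-\xi'(T)\|\leq1000w\delta$ at every terminal $T$.
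\end{lemma}

Iterating Lemma \ref{lemma:compose} gives the encoding.

\begin{theorem}\label{thm:encoding}
Given at most $n^9$ linear maps $T_j:\F_2^n\to\F_2^s$, one can construct in polynomial time a system of size $n^{O(1)}$ and width less than $10s$, with terminals $T_j$, that has the following property. For every $(n^d,\delta)$-solution $\xi$, there is an $n^{d+1}$-sparse measure $\mu$ on $\F_2^n$ with
\[
\|\xi(T_j)-T_{j*}\mu\|\leq n^7\delta\quad\text{for all }j .
\]
\end{theorem}
\begin{proof}
Start with a star whose center carries the identity map and whose leaves carry the $T_j$. Set $w_0=n$ and $w_{i+1}=w_i'$, and apply Lemma \ref{lemma:compose} until $w_J<10s$. There are $O(\log\log n)$ steps with $w_i\geq(8s)^4$, and the product of these $w_i$ is at most $n^{1+3/4+(3/4)^2+\cdots}=n^4$. There are $O(\log s)$ further steps, and the product of their $w_i$ is $2^{O(\log^2s)}\leq n$. Hence $\prod_{i<J}w_i\leq n^5$ and $5000^J\leq n$. This proves the bound on the size.

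Now decode $\xi$ through the $J$ steps in reverse order. The sparsity stays below $4^Jn^d\leq n^{d+1}$. We obtain an $(n^{d+1},\delta_0)$-solution of the star with $\delta_0=\delta\prod_{i<J}(5000w_i)\leq n^6\delta$. The errors grow geometrically, so each terminal measure changes by at most $\delta_0$ in total. Let $\mu$ be the measure at the center. By (\ref{eqn:consistent}), $\|\xi(T_j)-T_{j*}\mu\|\leq2\delta_0\leq n^7\delta$.
\end{proof}

\section{Constructing the Hard Instances of (P$_\lambda$)}\label{sec:instance}

In this section, we turn the encoding into a linear system in Lemma \ref{lemma:linear}, and then into a data set in Lemma \ref{lemma:gap}.

Let $\Psi$ be a 3CNF formula with $n$ variables and at most $n$ clauses; any formula has this form after adding unused variables. Let $\mathcal Z\subseteq\{0,1\}^i$ be a set of prefixes, where $1\leq i\leq n$. A prefix is {\it live} if it extends to a satisfying assignment. Let $\pi(a)$ be the first $i$ bits of $a$, and let $a_C$ be the bits that occur in a clause $C$. We apply Theorem \ref{thm:encoding} to the terminals
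\[
T_{C,\sigma}(a)=(a_C,h_\sigma a),\qquad T_\sigma(a)=h_\sigma\pi(a),\qquad C\in\Psi,\ h_\sigma\in\mathcal H_n .
\]
The unknown vector $\beta$ consists of all entries $\xi_v(z)$ of the measures at the vertices, and one entry $y(\zeta)$ for each $\zeta\in\mathcal Z$. Let $N$ be the number of entries of the first kind. Let $\bf u$ be the indicator vector of the entries of the second kind. The homogeneous system $A\beta=0$ consists of the following equations.
\begin{enumerate}
\item For each edge $uv$, the measures induced by $\xi_u$ and $\xi_v$ on $V_{uv}$ are equal.
\item For each $C$ and $\sigma$, the measure $\xi(T_{C,\sigma})$ vanishes at every point whose first component violates $C$.
\item For each $\sigma$, $\xi(T_\sigma)=h_{\sigma*}y$.
\end{enumerate}
For fixed $d$, both $N$ and the number of equations are polynomial in $n$. Neither depends on $\mathcal Z$ once $i$ is given.

\begin{lemma}\label{lemma:linear}
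There is an absolute integer constant $c_0$ such that the following holds with $k=n^{c_0}$ and $K=n^d$.
\begin{enumerate}
\item[a).] The entries of $A$ lie in $\{0,1,-1\}$, and each column has at most $k$ non-zero entries.
\item[b).] If $\mathcal Z$ contains a live prefix, some $k$-sparse $0/1$ vector $\beta$ satisfies $A\beta=0$ and $\langle{\bf u},\beta\rangle=1$.
\item[c).] If $\beta$ is $K$-sparse and $y(\zeta)=0$ for all live $\zeta$, then $|\langle{\bf u},\beta\rangle|\leq k\|A\beta\|_1$.
\end{enumerate}
\end{lemma}

The matrix $A$ has far more than $K$ rows, so we compress them. Fix $\epsilon\in(0,1)$, and set $r=\lceil8/\epsilon\rceil$ and $d=\lceil16c_0/\epsilon\rceil$. Then $k\leq K^{\epsilon/16}$. Index the rows of $A$ by distinct strings of $O(\log n)$ bits. On these strings, take the $(\frac14,\lceil\log_2kK\rceil)$-decodable family $\{f_\sigma\}$ of Lemma \ref{lemma:hash} with parameter $r$. Its size $D$ is polylogarithmic in $n$. Let $\Phi$ be the $0/1$ matrix of the map ${\bf v}\mapsto(f_{\sigma*}{\bf v})_\sigma$. By Lemma \ref{lemma:rip},
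\begin{equation}\label{eqn:Phi}
\|\Phi{\bf v}\|_1\leq D\|{\bf v}\|_1\ \text{ for all }{\bf v},\qquad \|\Phi{\bf v}\|_1\geq\tfrac D2\|{\bf v}\|_1\ \text{ for $kK$-sparse }{\bf v}.
\end{equation}
Let $m$ be one more than twice the number of rows of $\Phi$. For large $n$, Lemma \ref{lemma:hash} gives
\begin{equation}\label{eqn:m}
K\leq m\leq3D^2(2kK)^{1+1/r}\leq K^{1+\epsilon/4}.
\end{equation}

Let $t=t_m$. The instance $\mathcal I(\Psi,\mathcal Z)$ of (\ref{prob:main}) has $p=N+|\mathcal Z|$ features and $\lambda=1/(m^2\hat\rho(t))$. Its $m$ samples are
\begin{equation}\label{eqn:data}
\pm\frac{8km}{t}\,{\bf a}\ \text{ with label $+1$, for each row $\bf a$ of }\Phi A;\qquad -\frac2t\,{\bf u}\ \text{ with label }-1 .
\end{equation}

\begin{lemma}\label{lemma:gap}
Let $U=3k\ln m/m^2$, and let $n$ be large.
\begin{enumerate}
\item[a).] If $\mathcal Z$ contains a live prefix, then $\OPT\leq U$.
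\item[b).] If $\mathcal R$ contains the feature of no live prefix, then $\OPT(\mathcal R)\geq U\,G_\rho(m)/m^{\epsilon/2}$.
\end{enumerate}
\end{lemma}

\section{The Optimal Screening Ratio for Concave Penalties}\label{sec:main}

By Lemma \ref{lemma:gap}, a rule with a small ratio never discards the last live prefix. If it also discards more than $N$ features, it shortens the list $\mathcal Z$. This is enough to search for a satisfying assignment one bit at a time, as in Algorithm \ref{alg:prune}. Pruning a self-reduction tree is a classical technique \cite{Fortune1979}. Related lower bounds for exact and approximate preprocessing of other problems appear in \cite{ChenFlum2011,Lokshtanov2017}.

\begin{theorem}\label{thm:main}
Let $\phi$ and $\rho$ be as in Section \ref{sec:basics}, and let $\epsilon\in(0,1)$ and $C\geq1$ be constants.
\begin{enumerate}
\item Unless $\mathrm P=\mathrm{NP}$, no screening rule with ratio $G_\rho(m)/m^\epsilon$ discards at least $p^\epsilon$ features on every instance with $p\geq m^C$.
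\item It is NP-hard to approximate the optimal value of (\ref{prob:main}) within a factor $G_\rho(m)/m^\epsilon$.
\end{enumerate}
\end{theorem}

\begin{algorithm}[h]
\caption{Deciding 3SAT with a screening rule}\label{alg:prune}
\begin{algorithmic}
\STATE {\bf Initialize} $\mathcal Z:=\{\text{the empty string}\}$;
\FOR{$i=1$ {\bf to} $n$}
\STATE set $\mathcal Z:=\mathcal Z\times\{0,1\}$;
\WHILE{$|\mathcal Z|>M$}
\STATE run the rule on $\mathcal I(\Psi,\mathcal Z)$;
\STATE remove from $\mathcal Z$ every prefix whose feature is discarded;
\ENDWHILE
\ENDFOR
\STATE {\bf Return:} whether some element of $\mathcal Z$ satisfies $\Psi$
\end{algorithmic}
\end{algorithm}

\begin{proof}
1. Suppose that such a rule exists. Choose an integer $M$, polynomial in $n$, such that $M\geq m^C$ and $M^\epsilon>N$ for every prefix length $i$. This is possible because $m$ and $N$ do not depend on $|\mathcal Z|$. Run Algorithm \ref{alg:prune}.

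In each call we have $p>M$, so the rule discards more than $N$ features. At least one of them belongs to a prefix. Since $|\mathcal Z|\leq2M$ at all times, there are at most $nM$ calls, each on an instance of polynomial size.

Suppose that $\mathcal Z$ contains a live prefix before a call. By part a) of Lemma \ref{lemma:gap}, the retained set satisfies $\OPT(\mathcal R)\leq U\,G_\rho(m)/m^\epsilon$. By part b), it contains the feature of a live prefix. Extending all prefixes by one bit also preserves the existence of a live prefix. Hence, if $\Psi$ is satisfiable, the final set $\mathcal Z$ contains a satisfying assignment. The algorithm therefore decides 3SAT in polynomial time.

2. Take $i=1$ and $\mathcal Z=\{0,1\}$. Then $\OPT\leq U$ if $\Psi$ is satisfiable, and $\OPT\geq U\,G_\rho(m)/m^{\epsilon/2}$ otherwise. By (\ref{eqn:tm}), we can compute $G_\rho(m)$ within a constant factor. An approximation within $G_\rho(m)/m^\epsilon$ thus separates the two cases for large $n$.
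\end{proof}

A rule with ratio $1$ can be applied repeatedly without any loss. This gives a stronger conclusion for exactly safe rules.

\begin{corollary}\label{cor:safe}
Suppose that $G_\rho(m)\geq m^\epsilon$ for some $\epsilon>0$ and all $m$, and let $C\geq1$. Unless $\mathrm P=\mathrm{NP}$, no screening rule with ratio $1$ discards at least one feature on every instance with $p\geq m^C$.
\end{corollary}
\begin{proof}
We may assume $\epsilon\leq\frac12$. Repeat the rule until fewer than $m^C$ features remain. The resulting rule has ratio $1\leq G_\rho(m)/m^\epsilon$. It discards at least $p/2\geq p^\epsilon$ features whenever $p\geq m^{C+1}$. Theorem \ref{thm:main} now gives $\mathrm P=\mathrm{NP}$.
\end{proof}

\section{Examples and Discussion}\label{sec:examples}

\subsection{Comparison of Penalties}

We verify Table \ref{table:intro} and condition (\ref{eqn:tm}). For $\rho(t)=t^q$, the quotient in (\ref{eqn:G}) equals $m^{1-q}$ for every $t$, so we take $t_m=1$ and $\hat\rho(1)=1$. The samples (\ref{eqn:data}) then have integer entries of polynomial magnitude, and $\lambda=m^{-2}$. The hardness for $\ell_q$ is thus not caused by large numbers. For example, the best ratio for $\ell_{1/2}$ regularized LR or least squares is $\sqrt m$, up to a factor $m^\epsilon$.

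SCAD, MCP and capped $\ell_1$ with fixed shape parameters, as well as $\ell_0$, are constant on an interval $[\tau,\infty)$ with $\tau>0$. For them $G_\rho(m)=m$, and we take $t_m=\lceil\tau\rceil m$. For $\rho(t)=\log(1+t)$, letting $t\to\infty$ shows that $G_\rho(m)=m$. We take $t_m=m^2$, since $\log(1+m^2)\leq2\log(1+m)$. All of these penalties are easy to evaluate within a factor of two, and Corollary \ref{cor:safe} applies to each non-convex one.

\subsection{Scope of the Lower Bound}

Under the exponential time hypothesis, the condition $p\geq m^C$ in Theorem \ref{thm:main} can be replaced by $p\geq2^{m^\gamma}$, with $\gamma=1/(4d)$ depending only on $\epsilon$. Indeed, $m\leq n^{2d}$, so we can run Algorithm \ref{alg:prune} with $M=2^{\lceil\sqrt n\rceil}$. This decides formulas with $n$ variables and $n$ clauses in time $2^{O(\sqrt n)}$, which the hypothesis excludes \cite{IPZ2001}.

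Our results concern guarantees over all data sets. They do not prevent rules such as those of \cite{Atamturk2020} from discarding many features on favorable data, and our instances use a small $\lambda$. It also matters that a safe rule is never wrong: discarding $p^\epsilon$ features at random would miss a fixed $m$-sparse solution with high probability when $p^{1-\epsilon}\gg m$.

\section{Conclusions}

We have determined, up to a factor $m^\epsilon$, both the best screening ratio and the best approximation ratio for logistic regression, least squares and support vector machines with a concave penalty. Both equal $G_\rho(m)$, and both are attained by the $\ell_1$ relaxation. In particular, no extension of safe screening to $\ell_q$ penalties with $0<q<1$ can guarantee to reduce the problem to polynomially many features in $m$, unless $\mathrm P=\mathrm{NP}$. It remains open whether the factor $m^\epsilon$ can be made polylogarithmic, and which conditions on the data and on $\lambda$ allow a better ratio.

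\begin{thebibliography}{99}\small

\bibitem{Amaldi1998} E. Amaldi and V. Kann. On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems. {\it Theoretical Computer Science}, 209:237--260, 1998.

\bibitem{Arora1997} S. Arora, L. Babai, J. Stern, and Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. {\it Journal of Computer and System Sciences}, 54:317--331, 1997.

\bibitem{AroraSafra1998} S. Arora and S. Safra. Probabilistic checking of proofs: a new characterization of NP. {\it Journal of the ACM}, 45:70--122, 1998.

\bibitem{Atamturk2020} A. Atamt\"urk and A. G\'omez. Safe screening rules for $\ell_0$-regression. arXiv:2004.08773, 2020.

\bibitem{Berinde2008} R. Berinde, A. Gilbert, P. Indyk, H. Karloff, and M. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. In {\it Allerton}, 2008.

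\bibitem{Chen2014} X. Chen, D. Ge, Z. Wang, and Y. Ye. Complexity of unconstrained $L_2$-$L_p$ minimization. {\it Mathematical Programming}, 143:371--383, 2014.

\bibitem{ChenFlum2011} Y. Chen, J. Flum, and M. M\"uller. Lower bounds for kernelizations and other preprocessing procedures. {\it Theory of Computing Systems}, 48:803--839, 2011.

\bibitem{Chen2017} Y. Chen, D. Ge, M. Wang, Z. Wang, Y. Ye, and H. Yin. Strong NP-hardness for sparse optimization with concave penalty functions. In {\it ICML}, 2017.

\bibitem{Cheraghchi2010} M. Cheraghchi. {\it Applications of Derandomization Theory in Coding}. PhD thesis, EPFL, 2010.

\bibitem{DKRS2003} I. Dinur, G. Kindler, R. Raz, and S. Safra. Approximating CVP to within almost-polynomial factors is NP-hard. {\it Combinatorica}, 23:205--243, 2003.

\bibitem{ElGhaoui2012} L. El Ghaoui, V. Viallon, and T. Rabbani. Safe feature elimination in sparse supervised learning. {\it Pacific Journal of Optimization}, 8:667--698, 2012.

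\bibitem{Fan2001} J. Fan and R. Li. Variable selection via nonconcave penalized likelihood and its oracle properties. {\it Journal of the American Statistical Association}, 96:1348--1360, 2001.

\bibitem{Fortune1979} S. Fortune. A note on sparse complete sets. {\it SIAM Journal on Computing}, 8:431--433, 1979.

\bibitem{Foster2015} D. Foster, H. Karloff, and J. Thaler. Variable selection is hard. In {\it COLT}, 2015.

\bibitem{Frank1993} I. Frank and J. Friedman. A statistical view of some chemometrics regression tools. {\it Technometrics}, 35:109--135, 1993.

\bibitem{Ge2011} D. Ge, X. Jiang, and Y. Ye. A note on the complexity of $L_p$ minimization. {\it Mathematical Programming}, 129:285--299, 2011.

\bibitem{GUV2009} V. Guruswami, C. Umans, and S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh--Vardy codes. {\it Journal of the ACM}, 56(4), 2009.

\bibitem{IPZ2001} R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? {\it Journal of Computer and System Sciences}, 63:512--530, 2001.

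\bibitem{Kozlov1980} M. Kozlov, S. Tarasov, and L. Khachiyan. The polynomial solvability of convex quadratic programming. {\it USSR Computational Mathematics and Mathematical Physics}, 20:223--228, 1980.

\bibitem{Lokshtanov2017} D. Lokshtanov, F. Panolan, M. S. Ramanujan, and S. Saurabh. Lossy kernelization. In {\it STOC}, 2017.

\bibitem{Ndiaye2017} E. Ndiaye, O. Fercoq, A. Gramfort, and J. Salmon. Gap safe screening rules for sparsity enforcing penalties. {\it Journal of Machine Learning Research}, 18(128):1--33, 2017.

\bibitem{Ndiaye2020} E. Ndiaye, O. Fercoq, and J. Salmon. Screening rules and its complexity for active set identification. arXiv:2009.02709, 2020.

\bibitem{Needell2009} D. Needell and J. Tropp. CoSaMP: iterative signal recovery from incomplete and inaccurate samples. {\it Applied and Computational Harmonic Analysis}, 26:301--321, 2009.

\bibitem{OpenAI2026} OpenAI. Ten advances in mathematics and theoretical computer science (chapter on the closest vector problem). Manuscript, 2026.

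\bibitem{Rakotomamonjy2019} A. Rakotomamonjy, G. Gasso, and J. Salmon. Screening rules for Lasso with non-convex sparse regularizers. In {\it ICML}, 2019.

\bibitem{Shoup1990} V. Shoup. New algorithms for finding irreducible polynomials over finite fields. {\it Mathematics of Computation}, 54:435--447, 1990.

\bibitem{Umans1999} C. Umans. Hardness of approximating $\Sigma_2^p$ minimization problems. In {\it FOCS}, 1999.

\bibitem{Wang2014} J. Wang, J. Zhou, J. Liu, P. Wonka, and J. Ye. A safe screening rule for sparse logistic regression. In {\it NIPS}, 2014. arXiv:1307.4145.

\bibitem{Zhang2010} C.-H. Zhang. Nearly unbiased variable selection under minimax concave penalty. {\it Annals of Statistics}, 38:894--942, 2010.

\end{thebibliography}

\clearpage
\section*{Appendix}

This appendix contains the proofs that were postponed in the main text.

\appendix

\section{Proof of Theorem \ref{thm:upper}}

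\begin{proof}
Let $\mathcal L(\beta,c)$ be the average loss in (\ref{prob:main}), and let $X\geq1$ bound the magnitudes of the data entries. If $\|\beta\|_1\leq1/(2X)$, the margins of a positive and a negative sample add up to at most $1$. Then $\mathcal L\geq1/(4m)$ by (\ref{eqn:loss}). Together with (\ref{rule:upper}), this gives
\[
\OPT\geq\omega:=\min\{1/(4m),\ \lambda\hat\rho(1)/(4X)\}.
\]

We first replace the loss by one that can be minimized exactly. For the least squares and hinge losses, put $\tilde\phi=\phi$. For the logistic loss, let $\psi(z)=e^{-z}$ for $z\geq0$ and $\psi(z)=1-z$ for $z\leq0$. Then $\psi$ is convex and $\psi/2\leq\phi\leq\psi$. Take an integer $J=O(\log(1/\omega))$ with $e^{-J}\leq\omega$ and rationals $r_j\in[e^{-j}/2,e^{-j}]$, and put
\[
\tilde\phi(z)=\max\big\{0,\ \max_{0\leq j\leq J}r_j(1+j-z)\big\}.
\]
Since $e^{-j}(1+j-z)$ is the tangent of $\psi$ at $j$, we have $\tilde\phi\leq\psi$ everywhere and $\tilde\phi\geq\psi/(2e)$ on $(-\infty,J]$. In all cases, the corresponding average loss satisfies $\tilde{\mathcal L}\leq2\mathcal L$ and $\mathcal L\leq6\tilde{\mathcal L}+\omega$.

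Minimizing $\tilde{\mathcal L}$, with or without a constraint $\|\beta\|_1\leq B$, is a linear or convex quadratic program. It can be solved exactly in polynomial time \cite{Kozlov1980}. Let $P$ be the least integer such that $2^P$ exceeds both $4mX$ and the $\ell_1$ norm of the computed unconstrained minimizer. For each $B\in\{0\}\cup\{2^j:|j|\leq P\}$, compute a constrained minimizer $(\beta_B,c_B)$. Replace $\beta_B$ by a basic solution of minimum $\ell_1$ norm with the same $m$ inner products $\langle\beta_B,{\bf x}_i\rangle$. This solution is $m$-sparse. Return the candidate with the least value of $6\tilde{\mathcal L}+\lambda\sum_j\hat\rho(|\beta_j|)$.

Let $F(\beta^\circ,c^\circ)\leq2\,\OPT$ and $\mathcal L^\circ=\mathcal L(\beta^\circ,c^\circ)$. We claim that some $B\leq2\|\beta^\circ\|_1$ in the grid has $\tilde{\mathcal L}(\beta_B,c_B)\leq6\mathcal L^\circ$. If $\|\beta^\circ\|_1>2^P$, take $B=2^P$. If $2^{-P}\leq\|\beta^\circ\|_1\leq2^P$, round this norm up to the grid. Otherwise take $B=0$. In this last case, setting $\beta^\circ$ to zero moves each margin by at most $1/(4m)$, so $\mathcal L(0,c^\circ)\leq2\mathcal L^\circ+1/(4m)\leq3\mathcal L^\circ$. This proves the claim.

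By (\ref{rule:upper}), the penalty of this $\beta_B$ is at most $2G_\rho(m)$ times that of $\beta^\circ$. Hence the returned candidate has $F\leq36\,G_\rho(m)F(\beta^\circ,c^\circ)+\omega\leq73\,G_\rho(m)\,\OPT$.
\end{proof}

\section{Proof of Lemma \ref{lemma:hash}}

\begin{proof}
We use the following result \cite[Theorem 3.3]{GUV2009}. Let $\F_D$ be a finite field, let $I$ be an irreducible polynomial of degree $w$ over $\F_D$, and let $H\geq2$ and $J\geq1$ be integers. For $\sigma\in\F_D$ and a polynomial $f$ of degree less than $w$, put
\[
h_\sigma(f)=\big((f^{H^j}\bmod I)(\sigma)\big)_{0\leq j<J}\in\F_D^J .
\]
Then every set $\Omega$ of at most $H^J$ such polynomials satisfies
\begin{equation}\label{eqn:guv}
\sum_\sigma|h_\sigma(\Omega)|\geq\big(D-(w-1)(H-1)J\big)\,|\Omega| .
\end{equation}

Let $u$ be the least power of two with $u\geq w\kappa/\eta$. Take $H=u^r$, $D=u^{r+1}$, and the least $J$ with $H^J\geq2^\kappa$. Since $D$ and $H$ are powers of two, the maps $h_\sigma$ are $\F_2$-linear, as observed in \cite{Cheraghchi2010}. We restrict them to polynomials with coefficients in $\F_2$. The field and the polynomial $I$ can be found deterministically in polynomial time \cite{Shoup1990}. The range has size $D^J$, and $2^\kappa\leq D^J\leq D\,2^{\kappa(1+1/r)}$. Since $J\leq\kappa$, (\ref{eqn:guv}) gives $\E_\sigma|h_\sigma(\Omega)|\geq(1-\eta)|\Omega|$ whenever $|\Omega|\leq2^\kappa$.

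Given $\nu$, order its support by non-increasing weight, and let $\Omega_j$ consist of the first $j$ points. Let $g_\sigma(z)$ be the first point that $h_\sigma$ maps to $z$, or $0$ if there is none. The number of wrongly decoded points in $\Omega_j$ is $j-|h_\sigma(\Omega_j)|$, whose average is at most $\eta j$. The lemma follows because $\nu$ is a non-negative combination of the indicators of the sets $\Omega_j$.
\end{proof}

\section{Proof of Lemma \ref{lemma:rip}}

\begin{proof}
a). Each marginal of a non-negative $2^\kappa$-sparse measure is $2^\kappa$-sparse and has the same norm. Decode each hashed component with the decoder for its marginal, and add the errors. A decoded value outside the domain is wrong in any case, so it may be replaced by any point of the domain. Appended outputs can be ignored.

b). For $\theta\in(0,\infty]$, put $\|\mu\|_\theta=\sum_\omega\min\{|\mu(\omega)|,\theta\}$. This quantity satisfies the triangle inequality and does not increase under images. Take the decoders for $\nu=\min\{|\mu|,\theta\}$. For each $\sigma$, write $\mu=\mu'+\mu''$, where $\mu'$ is the restriction to the correctly decoded points. The map $h_\sigma$ is injective on these points, so
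\[
\|h_{\sigma*}\mu\|_\theta\geq\|\mu'\|_\theta-\|\mu''\|_\theta=\|\mu\|_\theta-2\|\mu''\|_\theta .
\]
Since $\E_\sigma\|\mu''\|_\theta\leq\frac14\|\mu\|_\theta$, we obtain
\begin{equation}\label{eqn:capped}
\|\mu\|_\theta\leq2\,\E_\sigma\|h_{\sigma*}\mu\|_\theta .
\end{equation}
Part b) is the case $\theta=\infty$.

c). Let $\tau>\E_\sigma\tail_K(h_{\sigma*}\mu)$ and $\theta=\tau/K$. Then $\E_\sigma\|h_{\sigma*}\mu\|_\theta\leq K\theta+\tau=2\tau$, and (\ref{eqn:capped}) gives $\|\mu\|_\theta\leq4\tau$. Hence at most $4K$ entries of $\mu$ have magnitude at least $\theta$, and the other magnitudes add up to at most $4\tau$. Now let $\tau$ decrease to its lower bound.
\end{proof}

\section{Proof of Lemma \ref{lemma:cluster}}

Fix a basis of $V$ that does not depend on $\Lambda$. Let $\{h_\sigma\}=\mathcal H_w$ and $\eta=1/(80w)$. Every measure to which we apply decodability below has at most $w^7K\leq n^{d+9}\leq2^\kappa$ non-zero entries. We put $W=\err(0)=\E_\alpha\|\xi(R_\alpha)\|$. In both cases the system consists of $\Lambda$ and the listed views, with every pair joined by an edge.

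\subsection{Proof for the Case $w<(8s)^4$}

\begin{proof}
Split the coordinates into two halves, so that $V=V_1\times V_2$ and $\Lambda a=\Lambda_1a_1+\Lambda_2a_2$. The views are
\[
R_\tau(a)=(a_1,\ h_\tau a_2,\ \Lambda_2a_2),\qquad Y_\sigma(a)=(h_\sigma a_1,\ a_2),
\]
and the $R_\tau$ are principal. All lengths are at most $\lceil w/2\rceil+2s\leq3w/4$. Part a) holds with $S_\tau(a)=(a_1,h_\tau a_2)$.

For part b), define $\nu(\omega)=\E_\tau\|\xi(R_\tau)|_{a_1=\omega}\|$ on $V_1$, so that $\|\nu\|=W$. Choose $\sigma$ and a map $g$ into $V_1$ such that $B=\{\omega:g(h_\sigma\omega)\neq\omega\}$ has $\nu(B)\leq\eta W$. Let $\mu$ be the image of $\xi(Y_\sigma)$ under $(z,a_2)\mapsto(g(z),a_2)$. It is a $K$-sparse measure on $V$.

The view $(h_\sigma a_1,h_\tau a_2,\Lambda_2a_2)$ factors through both $Y_\sigma$ and $R_\tau$. Apply $g$ to the first component of the two induced measures. The one from $Y_\sigma$ becomes $R_{\tau*}\mu$. The other becomes the image of $\xi(R_\tau)$ under a map that is the identity when $a_1\notin B$. By (\ref{eqn:consistent}) and (\ref{eqn:agree}),
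\[
\|\xi(R_\tau)-R_{\tau*}\mu\|\leq2\|\xi(R_\tau)|_{a_1\in B}\|+\del\!ta .
\]
Averaging over $\tau$ gives $\err(\mu)\leq2\eta W+\delta$.
\end{proof}

\subsection{Proof for the Case $w\geq(8s)^4$}

\begin{proof}
Let $L=\lceil\sqrt w\rceil$, so that $s\leq L$ and $L+s\leq w$. Split the coordinates into $L$ blocks $a^1,\ldots,a^L$, each padded with zeros to length $L$. Write $\Lambda a=\sum_i\Lambda_ia^i$. We identify $a$ with the $L\times(L+s)$ matrix whose $i^{th}$ row is $a_i=(a^i,\Lambda_ia^i)$. Then $V=V_1\times\cdots\times V_L$, where $V_i$ is the space of possible $i^{th}$ rows.

Let $P_\sigma$ be the matrix of $h_\sigma$ on $\F_2^L$, with a row of ones appended. Let $Q_\tau$ be the matrix of $h_\tau$ on $\F_2^{L+s}$. Both have at most $s$ rows. The views are
\[
R_{\sigma i}(a)=(P_\sigma a,\ a_i),\quad C_\tau(a)=aQ_\tau^T,\quad C_{\tau\tau'}=(C_\tau,C_{\tau'}),\quad C_{\tau\tau'i}(a)=(C_{\tau\tau'}(a),\ a_i),
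\]
and the $R_{\sigma i}$ are principal. All lengths are at most $4sL\leq8s\sqrt w\leq w^{3/4}$. Because of the row of ones, $\Lambda$ factors through $R_{\sigma i}$. Let $S_{\sigma i}(a)$ be the first $L$ columns of $P_\sigma a$. This family does not depend on $\Lambda$ and is $L\eta$-decodable. This proves part a).

We prove part b) in four steps. The principal views do not depend on $\tau$. We use them to choose a $\tau$ for which each row $a_i$ can be recovered from $Q_\tau a_i$.

{\it Step 1: the definition of $\mu$.} Put $\nu_i(\omega)=\E_\sigma\|\xi(R_{\sigma i})|_{a_i=\omega}\|$ for $\omega\in V_i$. Then $\sum_i\|\nu_i\|=LW$. By decodability and averaging, there are one index $\tau$ and maps $g_i$ into $V_i$ such that the sets $B_i=\{\omega\in V_i:g_i(Q_\tau\omega)\neq\omega\}$ satisfy
\[
\sum_i\nu_i(B_i)\leq\eta LW .
\]
Fix this $\tau$. For a matrix $z$ with rows $z_i$, let $g(z)\in V$ be the matrix with rows $g_i(z_i)$. Define $\mu=g_*\xi(C_\tau)$, which is $K$-sparse.

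{\it Step 2: the other views put little weight on $B_i$.} Fix $\tau'$ and $i$. Let $\chi$ be the restriction of $\xi(C_{\tau\tau'i})$ to the points $(z,z',\omega)$ with $\omega\in B_i$. The maps $f_\sigma(z,z',\omega)=(P_\sigma z,P_\sigma z',\omega)$ hash at most $2s$ columns, so they form a $\frac14$-decodable family. The view
\[
f_\sigma(C_{\tau\tau'i}(a))=(P_\sigma aQ_\tau^T,\ P_\sigma aQ_{\tau'}^T,\ a_i)
\]
also factors through $R_{\sigma i}$. Restricting (\ref{eqn:consistent}) to $a_i\in B_i$ gives $\|f_{\sigma*}\chi\|\leq\|\xi(R_{\sigma i})|_{a_i\in B_i}\|+\delta$. By part b) of Lemma \ref{lemma:rip},
\[
\|\chi\|\leq2\nu_i(B_i)+2\delta .
\]

{\it Step 3: $\mu$ explains every $C_{\tau'}$.} Call a point $(z,z')$ of $C_{\tau\tau'}(V)$ {\it $i$-bad} if $Q_{\tau'}g_i(z_i)\neq z_i'$. Every point $(z,z',\omega)$ of $C_{\tau\tau'i}(V)$ has $z_i=Q_\tau\omega$ and $z_i'=Q_{\tau'}\omega$. Therefore $\omega\in B_i$ whenever $(z,z')$ is $i$-bad. By Step 2 and (\ref{eqn:consistent}), the restriction of $\xi(C_{\tau\tau'})$ to the $i$-bad points has norm at most $2\nu_i(B_i)+3\delta$. Its restriction to the points that are bad for some $i$ has norm at most $2\eta LW+3L\delta$.

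On all other points, the maps $(z,z')\mapsto z'$ and $(z,z')\mapsto C_{\tau'}(g(z))$ agree. By (\ref{eqn:consistent}), the images of $\xi(C_{\tau\tau'})$ under these maps are within $\delta$ of $\xi(C_{\tau'})$ and of $C_{\tau'*}\mu$, respectively. Hence (\ref{eqn:agree}) gives
\begin{equation}\label{eqn:columns}
\|\xi(C_{\tau'})-C_{\tau'*}\mu\|\leq4\eta LW+8L\delta\quad\text{for every }\tau' .
\end{equation}

{\it Step 4: $\mu$ explains the principal views.} Fix $\sigma$ and $i$. The measure $\Delta=\xi(R_{\sigma i})-R_{\sigma i*}\mu$ is $2K$-sparse. Let $f'_{\tau'}$ apply $Q_{\tau'}$ to each of the at most $s+1$ rows of a point of $R_{\sigma i}(V)$. These maps form a $\frac14$-decodable family. The view $f'_{\tau'}(R_{\sigma i}(a))=(P_\sigma aQ_{\tau'}^T,Q_{\tau'}a_i)$ factors through $C_{\tau'}$. By (\ref{eqn:consistent}) and (\ref{eqn:columns}), $\|f'_{\tau'*}\Delta\|\leq4\eta LW+9L\delta$. Part b) of Lemma \ref{lemma:rip} now yields
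\[
\|\Delta\|\leq8\eta LW+18L\delta\leq\tfrac1{10}W+18w\delta .
\]
Averaging over $\sigma$ and $i$ proves part b).
\end{proof}

\section{Proof of Lemma \ref{lemma:compose}}

\begin{proof}
For a vertex $v$ of $\mathcal S$, let $V_v=E_v(\F_2^n)$. For an edge $e=uv$, identify $V_{uv}$ with a subspace of $\F_2^w$, and let $A_{e,v}:V_v\to V_{uv}$ be the natural map. The {\it outputs} of $v$ are the maps $h_\sigma A_{e,v}$, for all edges $e$ at $v$ and all $h_\sigma\in\mathcal H_w$. If $v$ is a terminal, the inclusion of $V_v$ in $\F_2^s$ is a further output. Fix one output $\Lambda_v$ of each vertex. We construct $\mathcal S'$ as follows.
\begin{enumerate}
\item For each $v$ and each output $\Lambda$ of $v$, take a copy of the cluster of $(V_v,\Lambda)$. Compose its views with $E_v$ to obtain views of $\F_2^n$. Since $E_v$ maps onto $V_v$, this does not change condition (\ref{eqn:consistent}).
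\item For each output $\Lambda\neq\Lambda_v$ of $v$ and each $\alpha$, join the principal vertices $R_\alpha$ of the clusters of $\Lambda$ and $\Lambda_v$.
\item For each edge $e=uv$ and each $\sigma$, join the vertices that carry the outputs $h_\sigma A_{e,u}$ and $h_\sigma A_{e,v}$. They carry the same view of $\F_2^n$.
\end{enumerate}
The new terminals are the vertices that carry the inclusions. The number of outputs is at most $2w^7$ times the size of $\mathcal S$, which gives the bound on the size.

Let $\xi'$ be a $(K,\delta)$-solution of $\mathcal S'$. For each output $\Lambda$ of $v$, Lemma \ref{lemma:decode} gives a $4K$-sparse measure $\mu^\Lambda$ on $V_v$ with error at most $180w\delta$ in its cluster. Define $\xi_v=\mu^{\Lambda_v}$. The view $S_\alpha$ factors through both ends of each edge added in item 2. By part b) of Lemma \ref{lemma:rip},
\[
\|\mu^\Lambda-\xi_v\|\leq2\,\E_\alpha\|S_{\alpha*}(\mu^\Lambda-\mu^{\Lambda_v})\|\leq2(360w+1)\delta .
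\]
Since $\Lambda$ factors through every principal view of its cluster, $\|\xi'(\Lambda)-\Lambda_*\mu^\Lambda\|\leq(180w+1)\delta$. Therefore
\[
\|\xi'(\Lambda)-\Lambda_*\xi_v\|\leq1000w\delta\quad\text{for every output $\Lambda$ of $v$}.
\]
This proves the claim about the terminals. For an edge $e=uv$, let $\Delta=(A_{e,u})_*\xi_u-(A_{e,v})_*\xi_v$, which is $8K$-sparse. The edges added in item 3 give $\|h_{\sigma*}\Delta\|\leq(2000w+1)\delta$ for all $\sigma$. Hence $\|\Delta\|\leq5000w\delta$, again by Lemma \ref{lemma:rip}.
\end{proof}

\section{Proof of Lemma \ref{lemma:linear}}

\begin{proof}
a). An entry $\xi_v(z)$ occurs in one equation for each edge at $v$, and in at most one other equation. An entry $y(\zeta)$ occurs in $|\mathcal H_n|$ equations. The coefficients are $\pm1$, and the system of Theorem \ref{thm:encoding} has size $n^{O(1)}$. The claim follows for a large enough $c_0\geq9$.

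b). Let $a$ be a satisfying assignment with $\pi(a)\in\mathcal Z$. Let $\xi_v$ be the unit mass at $E_va$, and let $y$ be the unit mass at $\pi(a)$. All equations hold. There is one non-zero entry for each vertex, and one in $y$.

c). Let $\delta=\|A\beta\|_1$. By the first group of equations, $\xi$ is a $(K,\delta)$-solution. Let $\mu$ be given by Theorem \ref{thm:encoding}, and put $\delta'=2(n^7+1)\delta$. Let $\mu_C$ be the restriction of $\mu$ to the assignments that violate $C$. The measure $(T_{C,\sigma})_*\mu_C$ is the restriction of $(T_{C,\sigma})_*\mu$ to the points that violate $C$. By the second group of equations, its norm is at most $(n^7+1)\delta$. Part b) of Lemma \ref{lemma:rip} gives $\|\mu_C\|\leq\delta'$. In the same way, the third group gives $\|\pi_*\mu-y\|\leq\delta'$.

Let $B$ be the set of prefixes that are not live. Every assignment with a prefix in $B$ violates some clause, and $y$ is supported in $B$. Therefore
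\[
|\langle{\bf u},\beta\rangle|\leq\|y\|\leq\|(\pi_*\mu)|_B\|+\delta'\leq\sum_C\|\mu_C\|+\delta'\leq(n+1)\delta'\leq k\delta .\qedhere
\]
\end{proof}

\section{Proof of Lemma \ref{lemma:gap}}

\begin{proof}
By the choice of $\lambda$, we have $1/(2m^2)\leq\lambda\rho(t)\leq1/m^2$.

a). Multiply the vector in part b) of Lemma \ref{lemma:linear} by $z_mt$, and take the intercept $c=z_m$. Every margin equals $z_m$, so the loss is at most $m^{-2}$ by (\ref{eqn:loss}). The penalty is at most $\lambda k\rho(z_mt)\leq kz_m/m^2$. The sum is at most $U$.

b). Consider any coefficient vector supported in $\mathcal R$, written as $t\beta$, and any intercept $c$. We show that
\begin{equation}\label{eqn:no}
F(t\beta,c)\geq\frac{K\,G_\rho(m)}{48k^2m^3}.
\end{equation}
If some margin is at most $\frac12$, then $F\geq1/(4m)$. This implies (\ref{eqn:no}), because $K\,G_\rho(m)\leq m^2$.

Otherwise, put $v=\langle{\bf u},\beta\rangle$. The margins of the samples (\ref{eqn:data}) give
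\[
c-8km\|\Phi A\beta\|_\infty>\tfrac12,\qquad 2v-c>\tfrac12 .
\]
It follows that $v>\frac12$ and $\|\Phi A\beta\|_1\leq v/(4k)$. Write $\beta=\beta'+\beta''$, where $\beta'$ consists of the $K$ entries of largest magnitude. By part a) of Lemma \ref{lemma:linear}, $A\beta'$ is $kK$-sparse and $\|A\beta''\|_1\leq k\|\beta''\|_1$. Hence (\ref{eqn:Phi}) gives
\[
\|A\beta'\|_1\leq\tfrac2D\big(\|\Phi A\beta\|_1+\|\Phi A\beta''\|_1\big)\leq\frac v{2k}+2k\|\beta''\|_1 .
\]
Part c) of Lemma \ref{lemma:linear} applies to $\beta'$, so
\[
v\leq\|\beta''\|_1+k\|A\beta'\|_1\leq\frac v2+3k^2\|\beta''\|_1 .
\]
Thus $\tail_K(t\beta)\geq t/(12k^2)$. By (\ref{rule:lower}) and (\ref{eqn:tm}),
\[
F(t\beta,c)\geq\frac{\lambda K\rho(t/m)}{12k^2}\geq\frac{\lambda\rho(t)\,K\,G_\rho(m)}{24k^2m},
\]
which proves (\ref{eqn:no}).

Finally, by (\ref{eqn:m}) and $k\leq K^{\epsilon/16}$, the right side of (\ref{eqn:no}) divided by $U$ is
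\[
\frac{K\,G_\rho(m)}{144k^3m\ln m}\geq\frac{G_\rho(m)}{144\,m^{7\epsilon/16}\ln m}\geq\frac{G_\rho(m)}{m^{\epsilon/2}}
\]
for large $n$.
\end{proof}

\end{document}
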